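# Scale-free message bounds for event-triggered utility maximization in sensor networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Rate allocation in a sensor network is a network utility maximization (NUM) problem, and most of the energy spent on solving it goes into messages. Wan and Lemmon proposed an event-triggered algorithm for this problem and proved that it converges to the minimizer of a penalized problem. Their evidence on message complexity came from simulation. This paper gives event-triggered algorithms with proved message bounds. We assume constant capacities, a nonnegative constraint matrix, concave nondecreasing utilities, a common clock, delay-free broadcasts, and links that measure their own load. The first algorithm keeps the rates feasible at all times, converges to the exact optimal utility, and has a positive minimum inter-event time. Suppose that a spanning tree is available for tuning one parameter, and that the utilities are all logarithmic or all vanish at zero. Then normalized error $\varepsilon$ costs $O(\varepsilon^{-2})$ messages per link on average, plus $O(1)$ per node on average for tuning. The constants are absolute: they do not depend on the network, the capacities or the utilities. The second algorithm applies to 0/1 routing matrices and utilities that vanish at zero, and needs no tree. In the limit it attains a fraction $1-\varepsilon$ of the optimal utility, and after announcing its capacity no link sends more than $\lceil 2\varepsilon^{-2}\ln(e\overline L)\rceil$ pulses, where $\overline L$ is the longest route length.

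## 1. INTRODUCTION

Sensor nodes that gather data share relays with limited bandwidth and energy. Choosing their data rates is a NUM problem [1] [2] [3]. Since transmitting costs a node much more than computing, a distributed algorithm for this problem should be judged by the number of messages it sends.

Wan and Lemmon [1] let a node transmit only when a local error crosses a threshold. Their main theorem gives asymptotic convergence to an approximate solution. It does not bound the number of messages or exclude an accumulation of events. Their simulations showed large savings, and Lemmon [4] reported that the message count appeared to be *scale-free*, meaning insensitive to the diameter and connectivity of the network. We know of no proof of such a property for general concave utilities.

This paper proves it for a new algorithm in the same communication model, with a common clock added. The quadratic penalty of [1] is replaced by a moving barrier, and a link broadcasts when the *relative* error in its price reaches a threshold. The rates are always feasible, and the utility gap decays as $1/\sqrt t$. A link's broadcast count is controlled by the squared logarithm of its price, while the time average of the capacity-weighted total price is bounded. These two facts bound the average count per link. For logarithmic utilities, and for utilities that vanish at zero, a tuning stage on a spanning tree makes the bound an absolute constant times $\varepsilon^{-2}$. For 0/1 routing and utilities that vanish at zero, a second algorithm bounds the count of every link, with only a logarithmic dependence on route length.

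Section 2 states the problem and section 3 reviews earlier algorithms. Section 4 introduces the barrier. Section 5 gives the event-triggered algorithm and the main theorem. Section 6 derives the scalability results, and section 7 concludes. The proofs are collected in the appendix.

## 2. PROBLEM FORMULATION

### 2.1 Data gathering

There are $N$ users and $M$ links. User $i$ sends data at rate $x_i$, and the problem is

$$
\begin{array}{rl}
\text{maximize:} & U(x)=\sum_{i=1}^N U_i(x_i)\\
\text{subject to:} & Ax\le c,\quad x\ge 0 .
\end{array}\tag{1}
$$

The following assumptions hold throughout.

- The matrix $A\in\mathbb R^{M\times N}$ is nonnegative and has no zero column. The vector $c>0$ is constant.
- Each $U_i$ is finite, concave and nondecreasing on $(0,\infty)$, and $U_i(0)=\lim_{z\downarrow0}U_i(z)$, which may be $-\infty$.

In the data gathering problem of [1], every sensor is both a user and a link, so $M=N$.

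Let $a_j^T$ be row $j$ of $A$. Put $\mathcal L_i=\{j:A_{ji}>0\}$ and $\mathcal S_j=\{i:A_{ji}>0\}$, and let $\overline L$ and $\overline S$ be the largest sizes of these sets. No feasible rate of user $i$ exceeds $\kappa_i=\min_{j\in\mathcal L_i}c_j/A_{ji}$. Let $v_i$ be the right derivative of $U_i$. The *demand* at price $q\geq 0$ is

$$
D_i(q)=\big|\{z\in(0,\kappa_i):v_i(z)>q\}\big|,
$$

where $|\cdot|$ denotes length. It is nonincreasing in $q$, and it maximizes $U_i(z)-qz$ over $[0,\kappa_i]$.

Fix an optimal solution $x^*$ and write $U^*=U(x^*)$. Errors will be measured against

$$
W=U(x^*)-U(x^*/2),
$$

the utility lost by halving all rates. If $U_i(z)=\alpha_i\ln z$, then $W=\ln 2\sum_i\alpha_i$. If every $U_i(0)=0$, concavity gives $W\le U^*/2$.

### 2.2 Communication model

As in [1], link $j$ measures its load $a_j^Tx(t)$ continuously. A broadcast from link $j$ reaches $\mathcal S_j$ without delay and counts as one message. We also assume a common clock. User $i$ knows $U_i$ and its own column of $A$.

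Each link announces $c_j$ once at the start. We write $K_j(t)$ for the number of its later broadcasts up to time $t$. No message in this paper carries more than three numbers, so the problem data cannot simply be shipped to the sink.

## 3. EARLIER ALGORITHMS

Dual decomposition [3] broadcasts every price at every iteration, and its step size is inversely proportional to $\overline L\,\overline S$.

The algorithm of [1] follows the gradient of a quadratically penalized cost, with link states $\mu_j=\max\{0,a_j^Tx-c_j\}/w_j$. Theorem 5.1 of [1] assumes twice differentiable, strictly increasing, strictly concave utilities and a routing matrix of full rank. It states that the rates converge to the minimizer of the penalized cost if the transmission times keep two threshold inequalities valid. Users and links both transmit, and the link threshold involves $\overline L$ and $\overline S$. The limit is infeasible, because positive marginal utilities must be balanced by some positive $\mu_j$.

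Later event-triggered methods include primal-dual and dual schemes for NUM [5] [6]. Huang et al. [7] obtain exact convergence and an $O(1/k)$ ergodic rate under coupled constraints and Lipschitz gradients. Linear rates are known for smooth, strongly convex consensus problems [8]. These rates count iterations, and their constants depend on the network and on the objective.

The best dependence on network size comes from algorithms for packing problems. For linear utilities, exponential prices need $O(\varepsilon^{-2}\log M)$ updates per constraint [9]; see also [10]. For logarithmic utilities, the distributed method of [11] takes $O(\varepsilon^{-2}\log^3(MN\rho/\varepsilon))$ rounds, where $\rho$ is the width of the normalized matrix. Accelerated methods improve the dependence on $\varepsilon$ but retain logarithms of the size [12] [13]; see [14] for recent bounds on matrix-vector products. For algorithms that run in rounds, some growth with the network is unavoidable [15]. A constant average number of awake rounds per node is known for unweighted matching [16].

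Compared with these results, our contribution is the removal of all dependence on the instance from the average message count, for the utilities covered by theorem 6.1. We do not improve the best dependence on $\varepsilon$. On a fixed network and at very high accuracy, accelerated or linearly convergent methods are preferable when they apply.

## 4. MOVING BARRIER NUM ALGORITHM

All nodes use the schedules

$$
m(t)=\max\{t,400\},\qquad b(t)=\max\{t,100+\tfrac34t\},\qquad \sigma(t)=\sqrt{m(t)},\qquad h(t)=\frac1{\sigma(t)} .
$$

The interval $[0,400]$ is a start-up period during which the rates rise from zero. Fix a parameter $\delta>0$ and put $\phi(r)=r^2e^r$. Link $j$ computes its *link state* $\mu_j$ from its present load:

$$
Y_j(t)=m(t)\frac{a_j^Tx(t)}{c_j},\qquad r_j(t)=\frac{\sigma(t)}{b(t)-Y_j(t)},\qquad \mu_j(t)=\frac{\delta}{c_j}\,\phi(r_j(t)). \tag{2}
$$

After start-up, $1/r_j=\sqrt t\,(1-a_j^Tx/c_j)$. The price is therefore a barrier at the capacity, with a width that shrinks as $1/\sqrt t$. Each user sets its rate to the running average of its demands at these prices.

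Several ingredients are known. Combining best responses under a barrier is the idea of price-directive decomposition [17] and of conditional gradient homotopy methods [18], where each iteration recomputes all prices. Using a moving barrier in place of exponential weights to remove a logarithm of the dimension is due to Batson, Spielman and Srivastava [19]. Extrapolating a state between events comes from model-based event-triggered control [20]. What is new here is the trigger for this barrier and the resulting count of individual broadcasts.

## 5. EVENT-TRIGGERED DISTRIBUTED OPTIMIZATION

Let $0=T_j[0]<T_j[1]<\cdots$ be the sampling instants of link $j$. For $t\in[T_j[\ell],T_j[\ell+1])$, the users hold the sample $\hat Y_j=Y_j(T_j[\ell])$ and evaluate

$$
\hat r_j(t)=\frac{\sigma(t)}{b(t)-\hat Y_j},\qquad \hat\mu_j(t)=\frac{\delta}{c_j}\,\phi(\hat r_j(t)). \tag{3}
$$

The rate of user $i$ is

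$$
x_i(t)=\frac1{m(t)}\int_0^t\xi_i(s)\,ds,\qquad \xi_i(s)=D_i\Big(\sum_{j\in\mathcal L_i}A_{ji}\hat\mu_j(s)\Big). \tag{4}
$$

The instant $T_j[\ell+1]$ is the first time after $T_j[\ell]$ at which

$$
\mu_j(t)=e^{h(t)}\hat\mu_j(t). \tag{5}
$$

The main theorem follows. Its proof is in subsection 8.1.

**THEOREM 5.1.** *Under the assumptions of section 2, let $\delta>0$ and $\Gamma=W+M\delta$. Equations 2–5 define a trajectory for all $t\ge0$, and it has the following properties.*

1. *For all $t\geq0$, $x(t)\ge0$ and $Ax(t)<c$.*

2. *For all $t\ge400$,*
$$
U^*-U(x(t))\le \frac{50\,\Gamma}{\sqrt t}.
$$
*Every limit point of $x(t)$ solves problem 1. If the utilities are strictly concave, then $x(t)\to x^*$.*

3. *For all $t\ge400$ and every set $\mathcal J$ of $k\geq1$ links,*
$$
\frac1k\sum_{j\in\mathcal J}K_j(t)\le 6t\,\ln^2\frac{8\Gamma}{k\delta}.
$$
*In particular, the average over all links is at most $6t\ln^2\big(8+8W/(M\delta)\big)$.*

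4. *For all $j$ and $\ell$,*
$$
T_j[\ell+1]-T_j[\ell]\ge\frac1{2\overline S\ln^2(102\,\Gamma/\delta)} .
$$

5. *If every $U_i(0)=0$, then also $\sum_jK_j(t)\le3t^{3/2}U^*/\delta$ for all $t\ge400$.* ■

Compared with the theorem of [1], this result needs no differentiability, strict concavity or rank condition. It replaces the infeasible limit by the exact optimum. It adds feasibility at all times, a convergence rate, a message bound and a minimum inter-event time. In exchange, the algorithm uses a clock and starts from $x(0)=0$.

Every choice of $\delta$ gives exact convergence. When $M\delta$ is within a constant factor of $W$, error $\varepsilon W$ costs $O(\varepsilon^{-2})$ broadcasts per link on average. Choosing $\delta$ too small by a large factor costs only the squared logarithm of that factor.

The nodes implement equations 2–5 as follows. Users never send messages, and no node needs $\overline L$ or $\overline S$.

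**ALGORITHM 5.1. User $i$'s Update Algorithm**

1. **Initialization:** *Receive $c_j$ and set $\hat Y_j=0$ for each $j\in\mathcal L_i$. Set $x_i=0$.*
2. **Rate Update:** *Follow equations 3 and 4.*
3. **Reception:** *When link $j$ broadcasts, replace $\hat Y_j$ and continue with step 2.*

**ALGORITHM 5.2. Link $j$'s Update Algorithm**

1. **Initialization:** *Announce $c_j$ and set $\hat Y_j=0$.*
2. **Monitoring:** *Evaluate equations 2 and 3 until equation 5 holds.*
3. **Broadcast:** *Set $\hat Y_j=Y_j$, send it to $\mathcal S_j$, and return to step 2.*

## 6. SCALABILITY

### 6.1 Choosing the parameter $\delta$

Suppose the users and links reside on $n$ nodes joined by a rooted spanning tree, such as a data gathering tree. Each transmission along a tree edge counts as one message.

For logarithmic utilities, one pass up the tree and one pass down suffice to set $M\delta=\sum_i\alpha_i$. For utilities that vanish at zero, the right scale depends on the unknown optimum, and the following procedure finds it. Part 5 of theorem 5.1 makes guesses that are too large inexpensive.

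**ALGORITHM 6.1. Calibration**

1. **Initialization:** *With one pass up the tree and one down, make $M$, $n$ and $\Delta_0=\sum_iU_i(\kappa_i)$ known to all nodes. Set $k=0$.*
2. **Trial:** *Put $\Delta_k=2^{-k}\Delta_0$. Run algorithms 5.1–5.2 from $x=0$ with $\delta=\Delta_k/M$ for $t_1=40000$ time units. Capacities are not announced again.*
3. **Report:** *Proceed from the leaves to the root in preset time slots. Each node adds the utilities $U_i(x_i(t_1))$ of its own users to the numbers received from its children, subtracts $\Delta_k/n$, and takes the positive part. It sends the result to its parent only if the result is nonzero. Let $Z_k$ be the result at the root.*
4. **Test:** *If $Z_k\ge\Delta_k$, the root sends a stop signal down the tree and $\delta=\Delta_k/M$ is kept. If no signal arrives, all nodes increase $k$ by one and return to step 2.*

**THEOREM 6.1.** *In addition to the assumptions of section 2, suppose that such a tree is available and that one of the following holds.*

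- *(a) $U_i(z)=\alpha_i\ln z$ with $\alpha_i>0$ for all $i$. Put $\Theta=\sum_i\alpha_i$.*
- *(b) $U_i(0)=0$ for all $i$, and $U^*>0$. Put $\Theta=U^*$.*

*Then $\delta$ is obtained as above with $O(M+n)$ messages and without violating any constraint. Algorithms 5.1–5.2, started afresh with this $\delta$, satisfy*

$$
U^*-U(x(t))\le\frac{85\,\Theta}{\sqrt t},\qquad \sum_{j=1}^MK_j(t)\le73Mt\qquad(t\ge400).
$$

*For $0<\varepsilon<1$, error $\varepsilon\Theta$ is therefore reached with $O(M\varepsilon^{-2}+n)$ messages in total. All implied constants are absolute.* ■

The simulations in [1] measure the total number of events divided by the number of sensors. In that setting $M=N=n$, so theorem 6.1 bounds this quantity by $O(\varepsilon^{-2})$ for our algorithm, whatever the depth and branching of the tree.

### 6.2 A bound for every link

The lifetime of a network may be set by its busiest node. Part 3 of theorem 5.1 with $k=1$ bounds each link's count, but that bound grows with the network. The next algorithm gives a bound that depends only on $\varepsilon$ and $\overline L$, and it needs no calibration.

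The algorithm combines the exponential prices of [9] [21] with a descending clock. Each unit of demand may be purchased only during a time window set by its marginal utility. These windows remove the dependence on the size of the network and on the range of the utilities.

For $0<\varepsilon<1$ put

$$
K=\lceil2\varepsilon^{-2}\ln(e\overline L)\rceil,\qquad G=(1+\varepsilon)^K,\qquad H=\ln G .
$$

**ALGORITHM 6.2. Descending Clock**

1. **Link $j$:** *Broadcast a pulse, with no content, whenever the load reaches a new positive multiple of $c_j/K$.*
2. **User $i$:** *Count the pulses $K_j(t)$ of each $j\in\mathcal L_i$. Starting from $x_i(0)=0$, follow*
$$
\hat q_i(t)=\sum_{j\in\mathcal L_i}\frac{(1+\varepsilon)^{K_j(t)}}{t},\qquad
\dot x_i(t)=\frac{\max\{0,\;D_i(\hat q_i(t))-D_i(G/t)\}}{Ht}.
$$

**THEOREM 6.2.** *In addition to the assumptions of section 2, let $A$ have entries in $\{0,1\}$ and let every $U_i(0)=0$. Under algorithm 6.2 the rates are nondecreasing and feasible, each link sends at most $K$ pulses in total, and for all $t>0$*

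$$
U(x(t))\ge(1-\varepsilon)\Big(U^*-\frac Gt\sum_ix_i^*\Big). \qquad ■
$$

The factor $G$ is large, and it affects the running time but not the number of pulses.

### 6.3 Comparison with periodic broadcasting

Kuhn, Moscibroda and Wattenhofer [15] proved the following lower bound for synchronous message passing, even with unbounded messages. On some graphs of maximum degree $d$, a constant-factor approximation to the maximum fractional matching requires $\Omega(\log d/\log\log d)$ rounds.

Fractional matching is problem 1 with $\overline L=2$, $\overline S=d$, $c_j=1$ and $U_i(z)=z$. Consider a protocol whose only messages are broadcasts by all links at $k$ preset common instants. Between these instants a link learns only about its own users, even if it measures its load continuously. By induction, each final rate depends only on data within $O(k)$ hops. Such a protocol therefore needs $k=\Omega(\log\overline S/\log\log\overline S)$ to guarantee a constant fraction of $U^*$.

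On the same instances, algorithm 6.2 with $\varepsilon=1/2$ attains at least half of $U^*$ in the limit with at most 14 pulses per link. No periodic protocol of this kind can match the bounds of theorem 6.2.

## 7. CONCLUSION

Event triggering can solve the NUM problem with always feasible rates, exact convergence and a proved message bound. For the two classes of utilities in theorem 6.1, and given a spanning tree, the average count is independent of the network.

These are worst-case results. Their constants are large, especially in the calibration, and we make no claim about performance on small networks. The minimum inter-event time still depends on the network. Delays and time-varying capacities are not treated. We do not know whether $\varepsilon^{-2}$ is the best scale-free bound, or whether the factor $\ln(e\overline L)$ in theorem 6.2 is necessary.

## 8. APPENDIX

### 8.1 Proof of Theorem 5.1

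*Proof.* Derivatives are understood almost everywhere. The schedules satisfy

$$
b\le m,\qquad \tfrac34\le\dot b\le1,\qquad 0\le 2\dot\sigma\le h\le\tfrac1{20},
$$

and $\dot b=1$ for $t>400$. Put $u_j=a_j^T\xi/c_j$. Then $\dot Y_j=u_j$, and $0\le u_j\le\overline S$ because $A_{ji}\kappa_i\le c_j$.

**Step 1: construction of the trajectory.** Between events, every $\hat\mu_j$ is a known continuous function of time. Equation 4 then gives $x$ as the integral of a bounded measurable function.

If $Y_j$ approaches $b$, then $\mu_j/\hat\mu_j$ tends to infinity, so equation 5 triggers first. The trajectory is thus defined on $[0,T_\infty)$, where $T_\infty$ is the first accumulation point of events, or $\infty$ if there is none. On this interval $Y_j<b\le m$, which gives the feasibility claimed in part 1. Since $Y_j$ is nondecreasing,

$$
\hat r_j\le r_j,\qquad e^{-h}\mu_j\le\hat\mu_j\le\mu_j . \tag{6}
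$$

**Step 2: three inequalities.** Differentiating equation 2 gives

$$
\dot r_j=h\big[r_j\dot\sigma+r_j^2(u_j-\dot b)\big].
$$

Between events, $\hat r_j$ obeys the same equation with $u_j$ replaced by zero. Let $g(r)=2r+r^2$. Since $(\ln\phi)'(r)=1+2/r$,

$$
\frac d{dt}\ln\frac{\mu_j}{\hat\mu_j}
=h\big[g(r_j)u_j+(r_j-\hat r_j)\dot\sigma-(g(r_j)-g(\hat r_j))\dot b\big]\le h\,g(r_j)u_j .
$$

The inequality uses $g(r_j)-g(\hat r_j)\ge2(r_j-\hat r_j)\ge0$ and $\dot\sigma\le2\dot b$. Consecutive sampling instants $T<T'$ of link $j$ therefore satisfy

$$
h(T')\le\int_T^{T'}h\,g(r_j)u_j\,ds. \tag{7}
$$

Next define

$$
P=\sum_jc_j\mu_j,\qquad Q=\sum_jc_j\mu_ju_j,\qquad F=\delta\sigma\sum_j(e^{r_j}-1)\ge0 .
$$

The function $F$ does not jump at events, and

$$
\dot F=\delta\dot\sigma\sum_j(e^{r_j}-1+r_je^{r_j})+Q-\dot bP. \tag{8}
$$

For $r>0$ we have $e^r-1\le re^r\le\phi(r)+1$. The second inequality is clear for $r\geq1$, and for $r<1$ it follows from $(r-r^2)e^r\le e/4$. Hence

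$$
\dot F\le h(P+M\delta)+Q-\dot bP. \tag{9}
$$

Finally, $\xi$ maximizes $U(z)-\hat\mu^TAz$ over $0\le z\le\kappa$. Compare it with $z=\beta x^*$, where $0\le\beta\le1$. By equation 6, $\hat\mu^TA\xi\ge(1-h)Q$ and $\hat\mu^TAx^*\le P$. Thus

$$
U(\xi)\ge U(\beta x^*)+(1-h)Q-\beta P. \tag{10}
$$

Together with $U(\xi)\le U(\kappa)$, this also shows that $U(\xi)$ is locally integrable.

**Step 3: bounds on the prices.** Write

$$
I(t)=\int_0^tP\,ds,\qquad R(t)=\int_0^tQ\,ds,\qquad J(t)=\int_0^t\big(U(\xi)-U(x^*/2)\big)\,ds .
$$

Since $r_j(0)=1/5$, we have $F(0)=20M\delta(e^{1/5}-1)<5M\delta$. Integrating equation 9, and equation 10 with $\beta=1/2$, gives

$$
F(t)+\tfrac7{10}I\le R+\big(5+\tfrac t{20}\big)M\delta,\qquad \tfrac{19}{20}R\le J+\tfrac12I. \tag{11}
$$

Eliminating $I$ yields

$$
\tfrac{33}{140}R\le J+\tfrac57\big(5+\tfrac t{20}\big)M\delta. \tag{12}
$$

Suppose $T_\infty<\infty$. Since $J(t)\le t\,(U(\kappa)-U(x^*/2))$, equations 11 and 12 bound $F$, and hence every $r_j$, on $[0,T_\infty)$. Equation 7 then bounds each link's inter-event times away from zero, a contradiction. So $T_\infty=\infty$, and part 1 is proved.

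For $t\ge400$, $x(t)$ is the average of $\xi$ over $[0,t]$. Jensen's inequality and feasibility give

$$
\int_0^tU(\xi)\,ds\le tU(x(t))\le tU^*. \tag{13}
$$

Hence $J\le tW$. Also $5+t/20\le t/16$. Equation 12 gives $R\le4.25\,t\Gamma$, and equation 11 then gives $I\le6.2\,t\Gamma$. We will use

$$
R(t)\le5t\Gamma,\qquad I(t)\le7t\Gamma\qquad(t\ge400). \tag{14}
$$

**Step 4: convergence.** Suppose $f\ge0$ and $\int_0^sf\le Cs$ for all $s\ge400$. The function $h$ is nonincreasing, and it is constant on $[0,400]$. Integration by parts therefore gives

$$
\int_0^thf\,ds\le C\int_0^th\,ds=C(2\sqrt t-20)\qquad(t\ge400). \tag{15}
$$

Combining equation 9 with equation 10 for $\beta=1$, we get

$$
U^*-U(\xi)+\dot F\le(1-\dot b)P+h(P+Q+M\delta).
$$

The factor $1-\dot b$ equals $1/4$ during start-up and vanishes afterwards. Integrate, and use equations 13–15 with $C=13\Gamma$. For $t\ge400$,

$$
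t\big(U^*-U(x(t))\big)+F(t)\le5\Gamma+700\Gamma+13\Gamma(2\sqrt t-20)\le50\,\Gamma\sqrt t. \tag{16}
$$

This proves the rate in part 2. The feasible set is compact and $U$ is upper semicontinuous, so every limit point is optimal. Under strict concavity the optimum is unique, and so $x(t)\to x^*$.

**Step 5: number of broadcasts.** Sum equation 7 over the events of link $j$ up to time $t\ge400$. Since $h$ is nonincreasing,

$$
K_j(t)\le\sqrt t\int_0^th\,g(r_j)u_j\,ds. \tag{17}
$$

The function $\Lambda(z)=\ln^2(e+z)$ is positive, increasing and concave on $[0,\infty)$. Since $\max\{1,r\}\le\ln(e+\phi(r))$, we have $g(r)\le3\Lambda(\phi(r))$.

Let $|\mathcal J|=k$ and $z_0=5\Gamma/(k\delta)$. For $s\ge400$, the bound $Y_j(s)<s$ and equation 14 give

$$
\sum_{j\in\mathcal J}\int_0^su_j\le ks,\qquad \sum_{j\in\mathcal J}\int_0^s\phi(r_j)u_j\le\frac{R(s)}\delta\le ksz_0 .
$$

The tangent to $\Lambda$ at $z_0$ lies above $\Lambda$ and has nonnegative slope and intercept. Consequently

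$$
\sum_{j\in\mathcal J}\int_0^sg(r_j)u_j\le3ks\,\Lambda(z_0)\le3ks\ln^2\frac{8\Gamma}{k\delta},
$$

where the last step uses $\Gamma\ge k\delta$. Equations 15 and 17 now give part 3.

**Step 6: inter-event times.** For $t\ge400$, equation 16 gives $\delta(e^{r_j}-1)\le50\Gamma$. For $t<400$ we have $\dot\sigma=0$, so $\dot F\le Q$ by equation 8. Hence $F\le5\Gamma+R(400)\le2005\Gamma$, and $\delta(e^{r_j}-1)\le101\Gamma$.

At all times, therefore, $r_j\le\bar r=\ln(102\,\Gamma/\delta)$. As $\bar r>4$, it follows that $g(r_j)\le\frac32\bar r^2$. If consecutive instants satisfy $T'-T\le1$, then $h(T)\le\frac43h(T')$, and equation 7 gives $1\le2\overline S\bar r^2(T'-T)$. If $T'-T>1$, the claimed bound is immediate. This proves part 4.

**Step 7: utilities that vanish at zero.** Equation 10 with $\beta=0$ and equation 13 give $R(t)\le\frac{20}{19}tU^*$ for $t\geq400$. Since $h/r_j=(b-Y_j)/m\le1$,

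$$
h\,g(r_j)=(2h/r_j+h)\,r_j^2\le2.05\,\phi(r_j).
$$

By equation 17, $\sum_jK_j(t)\le2.05\sqrt t\,R(t)/\delta\le3t^{3/2}U^*/\delta$. This is part 5. □

### 8.2 Proof of Theorem 6.1

*Proof.* In case (a), $M\delta=\Theta$ and $\Gamma=(1+\ln2)\Theta$. Parts 2 and 3 of theorem 5.1 give the stated bounds, and the two passes use at most $2n$ messages.

Consider case (b). Every feasible point satisfies $x\le\kappa$, so $U^*\le\Delta_0$. In trial $k$ we have $\Gamma\le U^*/2+\Delta_k$ and $50/\sqrt{t_1}=1/4$. Theorem 5.1 shows that the trial is feasible throughout and that

$$
\tfrac78U^*-\tfrac14\Delta_k\le U(x(t_1))\le U^* .
$$

During the report, each node removes an amount between $0$ and $\Delta_k/n$ from the sum that reaches it. A node that transmits removes exactly $\Delta_k/n$. The removed amounts and $Z_k$ add up to $U(x(t_1))$. So at most $nU^*/\Delta_k$ nodes transmit, and

$$
\tfrac78U^*-\tfrac54\Delta_k\le Z_k\le U^* .
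$$

If the test succeeds, then $\Delta_k\le U^*$. If it fails, then $U^*<\frac{18}7\Delta_k<3\Delta_k$. The procedure therefore stops at some index $k^*$, and

$$
\Delta_{k^*}\le U^*<6\Delta_{k^*}.
$$

The upper bound comes from the failure of the previous trial, or from $U^*\le\Delta_0$ when $k^*=0$.

By part 5 of theorem 5.1, trial $k$ and its report use at most $(3t_1^{3/2}M+n)\,U^*/\Delta_k$ messages. These bounds form a geometric series, with

$$
\sum_{k\le k^*}\frac{U^*}{\Delta_k}\le\frac{2U^*}{\Delta_{k^*}}<12 .
$$

The capacity announcements, the two initial passes and the stop signal add at most $M+3n$ messages. The calibration thus costs $O(M+n)$.

In the final run, $\Gamma\le\frac32U^*$ and $\Gamma/(M\delta)\le4$. Theorem 5.1 bounds the error by $75U^*/\sqrt t$ and the number of broadcasts by $6Mt\ln^232\le73Mt$. In both cases, taking $t=(85/\varepsilon)^2$ gives the last claim. □

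### 8.3 Proof of Theorem 6.2

*Proof.* **Feasibility.** For $z\in(0,\kappa_i)$, let $\chi_i(z,t)=1$ if $\hat q_i(t)<v_i(z)\le G/t$, and let $\chi_i(z,t)=0$ otherwise. The user rule is equivalent to

$$
x_i(t)=\int_0^{\kappa_i}\theta_i(z,t)\,dz,\qquad \theta_i(z,t)=\frac1H\int_0^t\chi_i(z,s)\,\frac{ds}s .
$$

Since $\hat q_i(s)\ge1/s$, the integrand vanishes unless $1/v_i(z)<s\le G/v_i(z)$. Hence $0\le\theta_i\le1$. It follows that $x_i$ is continuous and nondecreasing, and that it tends to zero as $t\downarrow0$.

Between pulses these formulas give the rates explicitly. At its $K$th pulse, link $j$ has load exactly $c_j$. From then on $\hat q_i\ge G/t$ for every $i\in\mathcal S_j$, so those rates stay constant. The trajectory therefore exists for all time and is feasible, and $K_j\le K$.

**Payments.** Fix $T>0$. Put $\hat\mu_j(t)=(1+\varepsilon)^{K_j(t)}/t$ and

$$
V=\sum_i\int_0^{\kappa_i}v_i(z)\theta_i(z,T)\,dz,\qquad E_j=\int_0^T\hat\mu_j\,a_j^T\dot x\,dt,\qquad E=\sum_jE_j .
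$$

Because $v_i$ is nonincreasing and $0\le\theta_i\le1$, the $i$th term of $V$ is at most $\int_0^{x_i(T)}v_i=U_i(x_i(T))$. So $V\le U(x(T))$. By Fubini's theorem,

$$
\sum_i\int_0^{\kappa_i}\!\!\int_0^T(v_i-\hat q_i)\chi_i\,\frac{dt}t\,dz=H(V-E)\ge0. \tag{18}
$$

Let $\tau_{j\ell}$ be the time of the $\ell$th pulse of link $j$, and put $\tau_{j0}=0$. Between $\tau_{j,\ell-1}$ and $\tau_{j\ell}$ the load grows by $c_j/K$, at a price of at least $(1+\varepsilon)^{\ell-1}/\tau_{j\ell}$. Also

$$
\hat\mu_j(t)-\frac1t=\frac\varepsilon t\sum_{\ell=1}^{K_j(t)}(1+\varepsilon)^{\ell-1}.
$$

Therefore

$$
\pi_j:=\int_0^T\Big(\hat\mu_j-\frac1t\Big)\frac{dt}t\le\varepsilon\sum_{\ell=1}^{K_j(T)}\frac{(1+\varepsilon)^{\ell-1}}{\tau_{j\ell}}\le\frac{\varepsilon KE_j}{c_j}. \tag{19}
$$

**Comparison with the optimum.** From $\ln(1+\varepsilon)\ge\varepsilon-\varepsilon^2/2$ and the choice of $K$,

$$
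H-\ln(e\overline L)\ge(1-\varepsilon)\varepsilon K>0. \tag{20}
$$

Take $z\in(0,x_i^*)$ with $v=v_i(z)\ge G/T$. The window $[\overline L/v,\,G/v]$ is nonempty and lies in $(0,T]$. For $t$ in this window,

$$
v\le\hat q_i+(v-\hat q_i)\chi_i\le\frac{\overline L}t+\sum_{j\in\mathcal L_i}\Big(\hat\mu_j-\frac1t\Big)+(v-\hat q_i)\chi_i .
$$

Integrate over the window with respect to $dt/t$. The window has measure $H-\ln\overline L$, and the term $\overline L/t$ contributes at most $v$. The other two terms are nonnegative for all $t$, so their integrals may be extended to $(0,T]$. This gives

$$
\big(H-\ln(e\overline L)\big)\,v\le\sum_{j\in\mathcal L_i}\pi_j+\int_0^T(v-\hat q_i)\chi_i\,\frac{dt}t .
$$

Now integrate over these $z$ and sum over $i$. The omitted points of $(0,x_i^*)$ have $v_i(z)<G/T$, so together they carry utility at most $(G/T)\sum_ix_i^*$. Using $Ax^*\le c$ and equations 18 and 19,

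$$
\big(H-\ln(e\overline L)\big)\Big(U^*-\frac GT\sum_ix_i^*\Big)\le\varepsilon KE+H(V-E)\le\varepsilon KV .
$$

The last step uses $H\le\varepsilon K$ and $E\le V$. If $U^*-(G/T)\sum_ix_i^*$ is negative, the theorem is immediate. Otherwise it follows from equation 20 and $V\le U(x(T))$. □
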